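# The Critical Growth Exponent of Data-Guided Regulation under an Unknown Exosystem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much nonlinearity a data-driven regulator can tolerate when the uncertain parameters are generated by an unknown linear exosystem. We consider discrete-time systems with measured state and bounded noise. The uncertain term is independent of the input, polynomial in the exosystem's state and matrix, and of order at most $\|x\|^b$ in the plant state. The system is "rapidly-regularizable": a controller that knows the exosystem can contract a Lipschitz Lyapunov function comparable to the state norm.

If the exosystem ranges over a bounded invariant set of dimension $P$, the critical exponent is exactly $2^{1/P}$. Below it, every such system can be regulated to a fixed ball in finite time, from a single trajectory and without persistent excitation. Above it, some smooth scalar system defeats every deterministic causal controller. For a fully unknown exosystem of order $n$, the exponent is $2^{1/(n^2+n)}$. The regulator is not claimed to be computationally efficient.

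## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $x_t,\ u_t,\ w_t$ | state, input and noise |
| $r(x),\ r_t$ | $1+\lVert x\rVert$ and $r(x_t)$ |
| $\mu=(S,\theta)$ | a model, consisting of $S\in\mathbb R^{n\times n}$ and $\theta\in\mathbb R^n$ |
| $\Phi$ | the map $(S,\theta)\mapsto(S,S\theta)$ |
| $\Omega,\ P$ | the set of possible models and its dimension |
| $b,\ D$ | growth exponent in $x$ and polynomial degree in $\mu$ |
| $C$ | a constant that may change from line to line |

## II. Introduction

An autonomous vehicle meets disturbances that evolve in time and whose effect depends on its own state. The force exerted by a gust, for example, depends nonlinearly on both wind and airspeed. Such a disturbance can be nearly invisible while the state is small. By the time it can be measured accurately, an estimation error is already costly. The question is whether learning can keep pace with the growth of the state.

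Building on the notion of regularizability [1], Rahimi and Mesbahi [2] model the disturbance by an unknown linear system. They call a plant rapidly-regularizable if it can be regulated when that system is known, and they seek a regulator that uses only online data. Their disturbance enters through a constant matrix, and their analysis neglects the error in the samples. Lopez and Slotine [3] allow state-dependent regressors and parameter-dependent Lyapunov functions, but require constant parameters. Constant parameters are also the setting of regulation-triggered identification [4], supervisory switching [5] and consistent model chasing [6]. Adaptive internal models [7] handle unknown exosystems for plants with a minimum-phase structure.

The closest results concern the limits of feedback in discrete time. For $x_{t+1}=\theta x_t^b+u_t+w_t$, Guo [8] found the critical exponent $b=4$, and Li and Xie [9] obtained the same value for bounded noise. Polynomial criteria cover several constant parameters that enter linearly [10, 11]. Li and Guo [12] treat nonlinear parameterizations through conditions on the sensitivity to constant parameters.

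An unknown exosystem adds a difficulty. The measurement at time $t$ involves $S^t\theta_0$, whose degree in the unknowns increases without bound. The models consistent with the data can therefore split into many distant clusters. We know of no earlier critical exponent in this setting, or for general polynomial dependence on several constant parameters.

### A. Statement of contribution

Under the assumptions of Sections III and IV, we prove the following.

1. Rapid-regularizability implies online regulation whenever $b<2^{1/P}$. This threshold does not depend on the state dimension, the degree $D$ or the noise bound.
2. The implication fails for every $b>2^{1/P}$ and every positive noise bound. In particular, one constant parameter has critical exponent 2 when it may enter polynomially, compared with 4 when it enters linearly.
3. Without noise, no growth condition is needed. For linear regressors and a fully unknown exosystem of order $n\ge2$, the minimax number of wrong forecasts in $T\ge n^2$ steps is $\Theta(n^2+n\log T)$.

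The regulator follows Littlestone's principle of forecasting the outcome that would leave the most ambiguity [13]; see [14] for real-valued versions. We bound the ambiguity by the linear-independence method of Rónyai, Babai and Ganapathy [15]. That method needs exact zeros, which noise destroys. The main new step is to raise successive measurement polynomials to geometrically decreasing powers, so that the noise estimates telescope along a trajectory.

### B. Outline

Section III states the problem. Section IV defines rapid-regularizability, states the main theorem and reduces regulation to forecasting. Section V presents and analyzes the regulator. Section VI constructs the examples that prove sharpness, and Section VII concludes.

## III. Problem Statement

Consider the system

$$x_{t+1}=f_t(x_t,u_t)+g_t(x_t,\mu_t)+w_t,\qquad \mu_{t+1}=\Phi\mu_t,\qquad \|w_t\|\le\bar w, \tag{1}$$

where $x_t\in\mathbb R^{n_x}$ and $\mu_0\in\Omega$ is unknown. The functions $f_t,g_t$, the set $\Omega$, the bound $\bar w$ and all constants in the assumptions are known. A controller selects $u_t$ as a function of $x_0,\dots,x_t$. After each step it can compute

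$$y_t:=x_{t+1}-f_t(x_t,u_t)=g_t(x_t,\mu_t)+w_t .$$

**Assumption 1.** The set $\Omega$ is bounded and $\Phi\Omega\subseteq\Omega$. It has dimension $P\ge1$ in the following sense: it lies in a real algebraic set of dimension $P$, and it contains a smooth $P$-dimensional manifold on which $S$ is invertible.

Three cases illustrate the assumption.

- A known orthogonal $S$, with $\theta$ in a ball centered at the origin, gives $P=n$. Constant parameters correspond to $S=I$.
- A bank of $k$ planar oscillators with unknown frequencies, phases and bounded amplitudes gives $P=3k$.
- The *fully unknown* exosystem $\Omega_R=\{(S,\theta):\|S\|\le R,\ \sup_t\|S^t\theta\|\le R\}$, with $R\ge1$, gives $P=n^2+n$.

**Assumption 2.** Each component of $g_t(x,\cdot)$ is a polynomial of degree at most $D$. For some $b\ge1$ and $L\ge1$,

$$\|g_t(x,\mu)\|\le L\,r(x)^b\qquad\text{for all }t,\ x\text{ and }\mu\in\Omega. \tag{2}$$

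This includes state-dependent regressors $F_t(x)\theta$ with growth exponent $b$. It also includes the increment $F(S-I)\theta$ of the disturbance in [2]. No regularity in $x$ or $t$ is required.

We use two standard facts.

- **(F1)** On a real algebraic set of dimension $P$, the polynomials of degree at most $d\ge1$ span a space of functions of dimension at most $Cd^P$. The constant depends only on the set [16, Ch. 9].
- **(F2)** Any $s\ge m$ polynomials of degree at most $d$ in $m$ real variables realize at most $(50ds/m)^m$ sign vectors in $\{-,0,+\}^s$ [17, Thm. 6.2.1].

## IV. Rapidly-Regularizable Nonlinear Systems

The following is a global, discrete-time version of the Lyapunov condition in [2]. As in [3], the Lyapunov function may depend on the model.

**Definition 3.** System (1) is *rapidly-regularizable* if there are a feedback $\kappa_t(x,\mu)$, functions $V_t(x,\mu)$ and constants $M\ge1$, $c\ge0$, $\rho\in[0,1)$ such that, for all $t,x,x'$ and $\mu,\mu'\in\Omega$,

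$$r(x)/M\le V_t(x,\mu)\le Mr(x), \tag{3}$$

$$|V_t(x,\mu)-V_t(x',\mu')|\le M\|x-x'\|+Mr(x)\|\mu-\mu'\|, \tag{4}$$

$$V_{t+1}\big(f_t(x,\kappa_t(x,\mu))+g_t(x,\mu),\ \Phi\mu\big)\le\rho V_t(x,\mu)+c. \tag{5}$$

The definition allows unmatched uncertainty. For example, take

$$x_1^+=x_2+\theta_1\varphi(x_1),\qquad x_2^+=u+\theta_2\psi(x),$$

where $\varphi$ is Lipschitz and $\psi$ has growth exponent $b$. Let the input enforce $x_2^+=-(S\theta)_1\varphi(x_1^+)$. Then (3)–(5) hold with $V=1+|x_1|+2|x_2+\theta_1\varphi(x_1)|$ and $\rho=c=1/2$.

**Theorem 4.** *Let $\Omega$ satisfy Assumption 1, and let $\bar w>0$.*

*(a) Suppose $b<2^{1/P}$. For every rapidly-regularizable system satisfying Assumption 2, there are a controller and constants $C,\gamma$ such that, for every $x_0$, every $\mu_0\in\Omega$ and all admissible noise,*

$$\sup_t\ \ln r_t\le C(1+\ln r_0)^\gamma,\qquad\quad r_t\le C\quad\text{for all }t\ge C(1+\ln r_0)^\gamma .$$

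*(b) Suppose $b>2^{1/P}$. There are an initial state and a rapidly-regularizable scalar system*

$$x_{t+1}=u_t+g(x_t,\mu_t)+w_t, \tag{6}$$

*with $g$ smooth, polynomial in $\mu$ of bounded degree, and $|g(x,\mu)|\le|x|^b$ on $\Omega$, that have the following property. For every controller, some $\mu_0\in\Omega$ and some admissible noise make $|x_t|$ grow doubly exponentially.*

Part (a) is proved in Section V and part (b) in Section VI. We first show that it suffices to forecast $y_t$.

A *forecast* is a vector $\hat y_t\in g_t(x_t,\Omega)$ chosen before $u_t$. Its error is $E_t=\|y_t-\hat y_t\|$. Given $\varepsilon\in(0,1]$, step $t$ is *accurate* if $E_t\le\varepsilon r_t$. An estimate $\hat\mu_t\in\Omega$ is *compatible* if $\|g_t(x_t,\hat\mu_t)-\hat y_t\|\le2\varepsilon r_t$. A compatible estimate always exists.

Put $K=M^2+Mc+3$. If $u_t=\kappa_t(x_t,\hat\mu_t)$ with $\hat\mu_t$ compatible, then (3) and (5) give

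$$r_{t+1}\le(K-3)r_t+\|y_t-g_t(x_t,\hat\mu_t)\|\le(K-1)r_t+E_t. \tag{7}$$

**Lemma 5.** *For a rapidly-regularizable system under Assumption 1, there are constants $\varepsilon\in(0,1]$, $r_{\min}$, $A_0\ge1$, $\lambda\in(0,1)$ and a causal rule, called the supervisor, for choosing compatible estimates, with the following property. If it is started at time $s$, and steps $s,\dots,t-1$ are accurate and have $r>r_{\min}$, then*

$$r_t\le A_0\lambda^{t-s}r_s. \tag{8}$$

*Proof.* Fix $\rho_1\in(\rho,1)$ and an integer $H$ with $M^2\rho_1^H\le1/2$. Choose $\eta,\varepsilon$ small and $r_{\min}$ large so that

$$(1+M^2\eta)\Big[\rho(1+M^2\eta)+3M^2\varepsilon+\frac{Mc}{r_{\min}}\Big]\le\rho_1,\qquad \varepsilon r_{\min}\ge\bar w. \tag{9}$$

Use the sign vectors of finitely many coordinate hyperplanes to divide $\Omega$ into $N_0$ cells. Make the cells so small that their images under $\Phi^j$, $0\le j\le H$, have diameter at most $\eta$.

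Divide time into windows, each consisting of $N$ blocks of $H$ steps. The *itinerary* of a model $\mu$ is the list of cells containing $\Phi^{iH}\mu$, $0\le i<N$. It is determined by the signs of $O(N)$ polynomials of degree $O(N)$. By (F2), there are at most $CN^{2(n^2+n)}$ itineraries.

All itineraries are live at the start of a window. At the start $s'$ of a block, the supervisor selects the cell $Q$ that the most live itineraries assign to this block. At time $t$ in the block, it chooses a compatible estimate in $\Phi^{t-s'}Q$ if there is one, and any compatible estimate otherwise. The block *fails* if $r_{s'+H}>r_{s'}/2$. In that case, the itineraries that assigned $Q$ to the block are deleted.

Suppose $\mu_{s'}\in Q$. By accuracy and (9), the true $\mu_t$ is compatible throughout the block, so the chosen estimate lies in $\Phi^{t-s'}Q$. Hence

$$\|\hat\mu_t-\mu_t\|\le\eta,\qquad\|\Phi\hat\mu_t-\mu_{t+1}\|\le\eta,\qquad\|y_t-g_t(x_t,\hat\mu_t)\|\le3\varepsilon r_t .$$

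By (3) and (4), changing the model by at most $\eta$ multiplies $V$ by at most $1+M^2\eta$. Together with (5) and (9), this yields

$$V_{t+1}(x_{t+1},\mu_{t+1})\le(1+M^2\eta)\big[\rho V_t(x_t,\hat\mu_t)+c+3M\varepsilon r_t\big]\le\rho_1V_t(x_t,\mu_t).$$

The block therefore does not fail. In particular, the true itinerary is never deleted.

Each failure deletes at least a fraction $1/N_0$ of the live itineraries. A window thus has at most $C\ln N$ failures for $N\ge2$. By (7), an accurate step multiplies $r$ by at most $K$. A whole window multiplies it by at most $2^{-N}(2K^H)^{C\ln N}$, which is below $1/2$ for a sufficiently large fixed $N$. This gives (8) with $A_0=2K^{NH}$ and $\lambda=2^{-1/(NH)}$. ∎

## V. Data-Guided Regulation under an Unknown Exosystem

Assume the hypotheses of Theorem 4(a). Fix $\beta\in(b,2^{1/P})$ and set

$$\sigma=\frac{\beta}{\beta-1},\qquad A=\frac{4A_0K}{\varepsilon},\qquad B=1+\bar w+2LA^b,$$

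$$G_*=\big(3(4B)^\sigma\big)^{\beta/(\beta-b)},\qquad r_*=\max\Big\{3,\ r_{\min},\ \frac{2(\bar w+G_*)}{\varepsilon}\Big\}.$$

While $r_t\le r_*$, the regulator applies $\kappa_t(x_t,\mu)$ for an arbitrary fixed $\mu\in\Omega$. An *episode* is a maximal interval of times with $r_t>r_*$. Episodes are handled independently, so fix one and let $\tau$ be its first time.

The supervisor is started at $\tau$ and restarted after each inaccurate step. We call such a step an *update*. The updates divide the episode into stages $j=0,1,\dots$, each update being the last step of its stage.

Let stage $j$ start at time $s_j$, and put $X_j=A_0r_{s_j}$. By Lemma 5, $1\le r_t\le X_j\lambda^{t-s_j}$ throughout the stage. Its length is therefore at most $1+\ln X_j/\ln(1/\lambda)$. If it ends with an update at time $t$, then (7) and (2) give

$$X_{j+1}\le\frac{A_0K}{\varepsilon}E_t\le CX_j^b. \tag{10}$$

Since $b<\beta$, there is a constant $C_1$ such that, whatever forecasts are used, every time $t$ in stage $j$ satisfies

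$$\ln X_j\le W_j\quad\text{and}\quad t-\tau\le W_j,\qquad\text{where }W_j:=C_1\beta^j\ln r_\tau. \tag{11}$$

It remains to choose forecasts that cause few updates. The candidates for $\mu_\tau$ that explain a measurement $y$, taken at time $t$ and state $x$, form the set

$$\mathcal C(t,x,y)=\{\mu\in\Omega:\ \|g_t(x,\Phi^{t-\tau}\mu)-y\|\le\bar w\}.$$

**Definition 6.** Let $\mathcal V\subseteq\Omega$. The triple $(\mathcal V,j,X)$ is *$0$-ambiguous* if $\mathcal V\ne\emptyset$. It is *$(k+1)$-ambiguous* if there are

- a time $t\in[\tau,\tau+W_j]$,
- a state $x$ with $r(x)\le X$, and
- vectors $y^0,y^1$ with gap $G:=\|y^1-y^0\|\ge G_*$,

such that $(\mathcal V\cap\mathcal C(t,x,y^i),\ j+1,\ AG)$ is $k$-ambiguous for both $i=0$ and $i=1$.

Ambiguity of any order implies $\mathcal V\neq\emptyset$, and it is preserved when $X$ increases. The bound $AG$ reflects (10): a large state can only follow a large forecast error.

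**Algorithm 1 (one episode).** Take $k$ from Lemma 7 below, and set $\mathcal V=\Omega$ and $j=0$. While $r_t>r_*$, repeat the following steps.

1. Consider the pairs $(y,Z)$, with $Z$ a positive integer, for which $(\mathcal V\cap\mathcal C(t,x_t,y),\ j+1,\ Z)$ is $(k-j-1)$-ambiguous. Choose a pair $(y^\circ,Z^\circ)$ with the least $Z$, and choose $\mu\in\mathcal V\cap\mathcal C(t,x_t,y^\circ)$. If there is no such pair, choose any $\mu\in\mathcal V$.
2. Forecast $\hat y_t=g_t(x_t,\Phi^{t-\tau}\mu)$. Obtain $\hat\mu_t$ from the supervisor and apply $u_t=\kappa_t(x_t,\hat\mu_t)$.
3. Measure $y_t$. If $E_t>\varepsilon r_t$, replace $\mathcal V$ by $\mathcal V\cap\mathcal C(t,x_t,y_t)$, increase $j$ by one, and restart the supervisor.

### A. Informativity of the Generated Data

The next lemma is the source of the exponent $2^{1/P}$. Ambiguity of order $k$ produces $2^k$ models on which polynomials of degree about $\beta^k$ can take arbitrary values. Such polynomials have only about $\beta^{kP}$ degrees of freedom.

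**Lemma 7.** *There is a constant $C_2$, independent of the episode, such that $(\Omega,0,X_0)$ is not $k$-ambiguous for $k=\lceil C_2(1+\ln\ln r_\tau)\rceil$.*

*Proof.* Suppose the triple is $k$-ambiguous for some $k\ge1$. Unfolding Definition 6 gives a complete binary tree of depth $k$. A node $\nu$ at depth $j<k$ carries data $t_\nu\le\tau+W_j$, $x_\nu$, $y_\nu^0$, $y_\nu^1$ and a gap $G_\nu\ge G_*$. If $\nu$ has parent $\nu'$, then $r(x_\nu)\le AG_{\nu'}$. Each leaf $\ell$ carries a model $\mu^\ell\in\Omega$ that explains all measurements on its path.

For $i\in\{0,1\}$, define the scalar polynomial

$$h_\nu^i(\mu)=\frac{\big\langle g_{t_\nu}(x_\nu,\Phi^{t_\nu-\tau}\mu)-y_\nu^{1-i},\ \ y_\nu^i-y_\nu^{1-i}\big\rangle}{G_\nu^2}.$$

Its degree is at most $D(1+W_j)$, and it has three properties.

1. At leaves below branch $i$ of $\nu$, we have $|h_\nu^i|\ge1-\bar w/G_\nu\ge1/2$.
2. At leaves below the other branch, we have $|h_\nu^i|\le\bar w/G_\nu\le B/G_\nu$.
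3. If $\nu$ has parent $\nu'$, then $|h_\nu^i|\le BG_{\nu'}^b/G_\nu$ on all of $\Omega$.

For the third property, note that $y_\nu^{1-i}$ is within $\bar w$ of $g_{t_\nu}(x_\nu,\Omega)$. By (2), the first vector in the inner product then has norm at most $2L(AG_{\nu'})^b+\bar w$.

Define integers $q_k=0$, $q_{k-1}=1$, and $q_j=\lceil\beta q_{j+1}\rceil$ for $j<k-1$. They are distinct and satisfy

$$q_{j+1}\le q_j/\beta,\qquad\sum_{j\ge i}q_j\le\sigma q_i,\qquad q_j\le\sigma\beta^{k-j}.$$

By the definition of $W_j$,

$$d:=D\sum_{j<k}q_j(1+W_j)\le Ck\beta^k\ln r_\tau .$$

We claim that the $2^k$ evaluations $p\mapsto p(\mu^\ell)$ are linearly independent on polynomials of degree at most $d$. Given real numbers $c_\ell$, not all zero, we construct such a polynomial with $\sum_\ell c_\ell p(\mu^\ell)\ne0$.

Start at the root $\nu_0$ with $p_0=1$. Given $\nu_j$ and $p_j$, put

$$\omega_j=\sum_{\ell\text{ below }\nu_j}|c_\ell\,p_j(\mu^\ell)| .$$

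If $j<k$, choose a branch $i_j$ that carries at least half of this sum. Let $\nu_{j+1}$ be the corresponding child, and set $p_{j+1}=p_j\,(h_{\nu_j}^{i_j})^{q_j}$. Property 1 gives $\omega_{j+1}\ge2^{-1-q_j}\omega_j\ge4^{-q_j}\omega_j$. Thus $\omega_k>0$ and

$$\omega_i\le4^{\sigma q_i}\omega_k. \tag{12}$$

In $\sum_\ell c_\ell p_k(\mu^\ell)$, the leaf $\nu_k$ contributes a term of modulus $\omega_k$. Write $G_j=G_{\nu_j}$. By properties 2 and 3, the leaves that depart from the chosen path at $\nu_i$ contribute at most

$$\omega_i\Big(\frac B{G_i}\Big)^{q_i}\prod_{j=i+1}^{k-1}\Big(\frac{BG_{j-1}^b}{G_j}\Big)^{q_j}\ \le\ \omega_iB^{\sigma q_i}\prod_{j=i}^{k-1}G_j^{-(q_j-bq_{j+1})}\ \le\ \omega_i\big(B^\sigma G_*^{-(1-b/\beta)}\big)^{q_i}.$$

By (12) and the choice of $G_*$, this is at most $3^{-q_i}\omega_k$. The $q_i$ with $i<k$ are distinct positive integers, so all other leaves together contribute at most $\omega_k/2$. The sum is nonzero, which proves the claim.

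Fact (F1) now gives

$$2^k\le C\big(k\beta^k\ln r_\tau\big)^P .$$

Since $\beta^P<2$, this forces $k<C_2(1+\ln\ln r_\tau)$ for a suitable $C_2$. ∎

### B. Convergence Property of the Algorithm

**Lemma 8.** *Algorithm 1 is well defined and makes fewer than $k$ updates in the episode.*

*Proof.* The true $\mu_\tau$ always belongs to $\mathcal V$. We show by induction that in stage $j$ the triple $(\mathcal V,j,X_j)$ is not $(k-j)$-ambiguous. Because $\mathcal V\ne\emptyset$, this implies $j<k$. Lemma 7 gives the case $j=0$.

Let stage $j$ end with an update at time $t$. Suppose, for a contradiction, that

$$(\mathcal V\cap\mathcal C(t,x_t,y_t),\ j+1,\ X_{j+1})$$

is $(k-j-1)$-ambiguous. Then $(y_t,\lceil X_{j+1}\rceil)$ was one of the pairs considered in step 1. Hence $y^\circ$ exists and $Z^\circ\le2X_{j+1}$.

We have $\|\hat y_t-y^\circ\|\le\bar w$ and $E_t>\varepsilon r_*\ge2(\bar w+G_*)$. Therefore

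$$G:=\|y_t-y^\circ\|\ge E_t-\bar w\ge E_t/2\ge G_* .$$

By (10), $AG\ge2X_{j+1}\ge\max\{X_{j+1},Z^\circ\}$. So both $y_t$ and $y^\circ$ lead to $(k-j-1)$-ambiguous triples with last entry $AG$. Moreover $r_t\le X_j$, and $t\le\tau+W_j$ by (11). Thus $(\mathcal V,j,X_j)$ is $(k-j)$-ambiguous, contrary to the induction hypothesis. ∎

*Proof of Theorem 4(a).* By Lemma 8 and (11), the episode ends. Both its length and the largest value of $\ln r_t$ during it are at most

$$1+W_k\le C(\ln r_\tau)^\gamma,\qquad\gamma=1+C_2\ln\beta .$$

This gives the required bounds for an episode that starts at time $0$. Any other episode is preceded by a state with $r\le r_*$. By (2) and the first inequality in (7), it starts with $r_\tau\le(K+2L+\bar w)r_*^b$. Its states are therefore bounded by a constant independent of $x_0$. ∎

### C. Exact Measurements

The restriction on growth is caused by noise. The next result shows what remains when $w_t\equiv0$.

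**Theorem 9.** *Let $w_t\equiv0$.*

*(a) Suppose the system is rapidly-regularizable, $\Phi\Omega\subseteq\Omega$, and each $g_t(x,\cdot)$ is polynomial, with no growth bound. Keep any $\hat\mu_0\in\Omega$ consistent with all data until it is contradicted, and apply $u_t=\kappa_t(x_t,\Phi^t\hat\mu_0)$. Then the estimate changes finitely often, and $\limsup_t r_t\le Mc/(1-\rho)$.*

*(b) Let $g_t=F_t(x)\theta$, $\Omega=\Omega_3$, $n\ge2$ and $T\ge n^2$. Let $U$ be the least bound on the number of steps $t<T$ with $\hat y_t\ne y_t$ that can be guaranteed for every $F$. Then*

$$\max\big\{n^2,\ \lfloor n/2\rfloor\lfloor\log_2(2T/n)\rfloor\big\}\le U\le4n^2+4n\log_2T .$$

*Proof.* (a) The solutions $\mu\in\mathbb R^{n^2+n}$ of the equations $g_s(x_s,\Phi^s\mu)=y_s$, $s<t$, form a decreasing sequence of algebraic sets. Each change of estimate corresponds to a strict decrease. By Hilbert's basis theorem, there are finitely many. After the last one, the trajectory obeys (5) for the estimated model, which gives the bound.

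(b) *Upper bound.* Consider binary trees as in Lemma 7, but with exact consistency, arbitrary states and arbitrary $y^0\ne y^1$. Require the times to lie in $[0,T)$ and to increase along paths. Following [13], forecast the value whose set of consistent models supports the deepest tree over the remaining times. Two different values cannot both preserve the current depth. Each wrong forecast therefore lowers it.

In a tree of depth $k\le T$, the product of the $h_\nu^i$ along a path equals 1 at its own leaf and 0 at all others. By the Cayley–Hamilton theorem,

$$\theta_t=\sum_{j<n}\pi_{t,j}(\alpha)\,\theta_j,$$

where $\alpha\in\mathbb R^n$ lists the coefficients of the characteristic polynomial of $S$, and $\deg\pi_{t,j}\le t$. The $2^k$ linearly independent products thus have degree at most $k$ in the $n^2$ entries of $\theta_0,\dots,\theta_{n-1}$, and degree less than $T^2$ in $\alpha$. Hence

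$$2^k\le\binom{k+n^2}{k}T^{2n}\le2^{k/2}4^{n^2}T^{2n}.$$

The last step uses $\binom{k+m}{k}z^k(1-z)^m\le1$ with $z=2^{-1/2}$. The upper bound follows.

*Lower bound.* For $\|Z\|\le1/2$, let $\theta_0,\dots,\theta_{n-1}$ be the columns of $I+Z$, and let $S$ permute them cyclically. We call these the *periodic models*; they belong to $\Omega_3$. Give $Z$ entries $\pm1/(2n)$, and let $F_t$ read a new entry at each time $t<n^2$. Every such forecast can be made wrong.

For the second bound, put $k=\lfloor\log_2(2T/n)\rfloor$. Give each of $\lfloor n/2\rfloor$ coordinate planes its own window of $2^k$ steps. Identify the plane with $\mathbb C$, and let $S$ act on it as an unknown $2^k$-th root of unity $\xi$. Let its component equal $n^{-1/2}$ at the start of its window. Read this component only at the offsets $2^k-2^{k-i}$, $i=1,\dots,k$. The $i$-th reading reveals $\xi^{-2^{k-i}}$, of which only the square was previously known. Both signs remain possible, so each plane forces $k$ wrong forecasts. ∎

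## VI. Examples Establishing Sharpness

The examples reveal one binary digit of the model at each step, and make a wrong guess of that digit expensive. For a polynomial $\Pi$, let $\|\Pi\|$ denote its supremum norm on a fixed ball containing $\Omega$.

**Lemma 10.** *Let $\mathcal P$ be a finite-dimensional space of polynomials, and let $Y_t\ge\bar w>0$. Suppose each sequence $s\in\{0,1\}^{\mathbb N}$ determines a model $\mu_0\in\Omega$ and polynomials $\Pi_t\in\mathcal P$. Suppose also that $\Pi_t$ depends only on $s_0,\dots,s_{t-1}$, and that*

$$\|\Pi_t\|\le Y_t^b,\qquad\big|\Pi_t(\mu_t)-2(-1)^{s_t}Y_{t+1}\big|\le\bar w/3 . \tag{13}$$

*Then there are an initial state and a smooth $g$, with $g(x,\cdot)\in\mathcal P$ and $\|g(x,\cdot)\|\le|x|^b$, that have the following property. For every controller of (6), some model and admissible noise give $|x_t|\ge Y_t$ for all $t$.*

*Proof.* Divide $\mathbb R$ into intervals of length $\bar w/6$. For each interval $I$, consider the ball in $\mathcal P$ of radius $\min_{x\in I}|x|^b$. On $I$, let $x\mapsto g(x,\cdot)$ be a smooth curve in this ball that vanishes near the endpoints and passes within $\bar w/3$ of every point of the ball.

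Every interval of length $\bar w/3$ contains one of these intervals. Consequently, if $Y\ge\bar w$, $|z|\ge2Y$ and $\Pi\in\mathcal P$ has $\|\Pi\|\le Y^b$, then some $x\in[z,z+\bar w/3]$ satisfies

$$|x|\ge Y,\qquad\|g(x,\cdot)-\Pi\|\le\bar w/3 . \tag{14}$$

Choose $x_0$ by (14) with $z=2Y_0$, $Y=Y_0$ and $\Pi=\Pi_0$. Given the controller's input $u_t$, choose $s_t$ so that $(-1)^{s_t}u_t\ge0$. This determines $\Pi_{t+1}$. Choose $x_{t+1}$ by (14) with

$$z=u_t+2(-1)^{s_t}Y_{t+1},\qquad Y=Y_{t+1},\qquad\Pi=\Pi_{t+1}.$$

The resulting infinite sequence $s$ determines one model $\mu_0$. For this model, (13) and (14) give $|x_{t+1}-u_t-g(x_t,\mu_t)|\le\bar w$. The constructed states are therefore a closed-loop trajectory under admissible noise. ∎

System (6) is rapidly-regularizable, with $\kappa=-g$ and $V=1+|x|$. It remains to arrange (13).

*Proof of Theorem 4(b).* Choose $\beta\in(2^{1/P},b)$. Since $\beta^P>2$, there is an integer $J\ge1$ such that $\Lambda:=\beta^{PJ}$ satisfies

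$$b':=\beta\Big(1+\frac{3\cdot2^J}{\Lambda-1}\Big)<b .$$

For a large number $a$, to be fixed last, define

$$a_t=a\beta^t,\qquad Y_t=e^{a_t},\qquad c_m=a\Lambda^{m-1},\qquad\delta_m=e^{-c_m}.$$

Note that $\delta_{m+1}=\delta_m^\Lambda$. Below, $C$ is independent of $t$, of $s$ and of $a$, provided $a$ is sufficiently large.

*Step 1: encoding the digits.* By Assumption 1, part of $\Omega$ is a smooth graph over $P$ coordinates, with $S$ invertible. Thus there are a smooth map $\phi$ from a neighborhood of $0\in\mathbb R^P$ into that part of $\Omega$, and affine functions $l_i$, such that $l_i(\phi(z))=z_i$ for $0\le i<P$.

Write each time as $t=mPJ+jP+i$, with $0\le j<J$ and $0\le i<P$. Put

$$d_{m,i}=\sum_{j<J}2^js_{mPJ+jP+i},\qquad z_i=\sum_{m\ge0}\delta_md_{m,i},\qquad\mu_0=\phi(z).$$

For large $a$, the point $z$ lies in the domain of $\phi$. At time $t=mPJ+jP+i$, let $\hat z$ retain only the terms with index less than $m$. It depends only on earlier digits, and $\|z-\hat z\|\le C\delta_m$.

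*Step 2: reading $z_i$ from $\mu_t$.* On a fixed complex neighborhood of the matrix of $\phi(0)$, the map $S\mapsto S^{-t}$ is holomorphic and bounded by $C^t$. Let $T_t(S)$ be its Taylor polynomial of degree $\lceil\Lambda\rceil$ at the matrix of $\phi(\hat z)$. Define

$$R_t(S,\theta)=l_i\big(S,\ T_t(S)\theta\big).$$

Cauchy's estimates and $S^{-t}\theta_t=\theta_0$ give

$$\|R_t\|\le C^{t+1},\qquad|R_t(\mu_t)-z_i|\le C^{t+1}\delta_{m+1}. \tag{15}$$

Hence $\zeta_t:=(R_t-\hat z_i)/\delta_m$ is a polynomial of bounded degree with

$$\|\zeta_t\|\le C^{t+1}e^{c_m},\qquad|\zeta_t(\mu_t)-d_{m,i}|\le C^{t+1}e^{-(\Lambda-1)c_m}. \tag{16}$$

*Step 3: extracting one digit.* The ratio $a_t/c_m$ lies in $[\Lambda,\Lambda^2)$ and depends only on $t$ modulo $PJ$. Set

$$q_t=\Big\lceil\frac{2\beta a_t}{(\Lambda-1)c_m}\Big\rceil\le\frac{3\beta a_t}{(\Lambda-1)c_m}.$$

Let $d^{(j)}$ denote the $j$-th binary digit of an integer $d$. Hermite interpolation gives a polynomial $H_t$ of degree less than $2^Jq_t$ such that $H_t-(-1)^{d^{(j)}}$ vanishes to order $q_t$ at each $d\in\{0,\dots,2^J-1\}$. Only finitely many polynomials $H_t$ occur, and they do not depend on $a$.

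Define $\Pi_t=2Y_{t+1}H_t(\zeta_t)$. These polynomials have bounded degree and depend only on earlier digits. The $j$-th digit of $d_{m,i}$ is $s_t$, so (16) gives

$$\big|\Pi_t(\mu_t)-2(-1)^{s_t}Y_{t+1}\big|\le C^{t+1}e^{\beta a_t-q_t(\Lambda-1)c_m}\le C^{t+1}e^{-\beta a_t},$$

$$\|\Pi_t\|\le C^{t+1}e^{\beta a_t+2^Jq_tc_m}\le C^{t+1}e^{b'a_t}.$$

Because $a_t=a\beta^t$ and $b'<b$, a sufficiently large $a$ gives $Y_t\ge\bar w$ and (13) for every $t$. Lemma 10 then yields $|x_t|\ge\exp(a\beta^t)$. ∎

This construction lets $g$ depend on $S$ directly and uses a high degree. For a fully unknown exosystem, most of the obstruction remains when either feature is removed.

**Proposition 11.** *Let $\Omega=\Omega_3$, $N=n^2$ and $\bar w>0$. The conclusion of Theorem 4(b) holds*

*(i) with $g$ depending only on $(x,\theta)$, if $b>2^{1/N}$;*

*(ii) with $g$ depending only on $(x,\theta)$ and affine in $\theta$, if $b>(N+1)^{1+1/N}/N$.*

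*Proof.* Use the periodic models from the proof of Theorem 9. Number the entries $z_0,\dots,z_{N-1}$ of $Z$ so that $z_i$ lies in column $i \bmod n$. For $t\equiv i\pmod N$, an affine function $R_t$ of $\theta_t$ then equals $z_i$ exactly. Thus (15) holds, and the preceding proof with $N$ in place of $P$ gives (i).

For (ii), which parallels the criteria of [10, 11], take $\beta=(N+1)^{1/N}$ and choose $\chi\in(\beta/N,\ b-\beta)$. Set

$$Y_t=e^{a\beta^t},\qquad\delta_t=Y_t^{-\chi},\qquad z_i=\sum_{t\equiv i\ (\mathrm{mod}\ N)}(-1)^{s_t}\delta_t .$$

At a time $t\equiv i$, let $\hat z_i$ be the part of this sum before $t$, and put $\Pi_t=2Y_{t+1}(R_t-\hat z_i)/\delta_t$. Its norm is at most $CY_t^{\beta+\chi}$, and its error in (13) is at most $CY_t^{\beta-\chi N}$. Since $\beta+\chi<b$ and $\beta<\chi N$, both requirements hold for large $a$. ∎

For the model set $\Omega_3$ and dependence on $(x,\theta)$ alone, the critical exponent therefore lies between $2^{1/(n^2+n)}$ and $2^{1/n^2}$. For affine dependence on $\theta$, it lies between $2^{1/(n^2+n)}$ and $1+O(n^{-2}\log n)$.

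## VII. Conclusion

For the discrete-time systems considered here, a growth exponent below $2^{1/P}$ guarantees that regulation with a known exosystem can be replaced by regulation from noisy online data. No exponent above $2^{1/P}$ gives that guarantee. Losing knowledge of an orthogonal exosystem matrix of order $n$ lowers the threshold from $2^{1/n}$ to $2^{1/(n^2+n)}$.

The boundary case $b=2^{1/P}$ remains open, as does the exact threshold for a fixed degree $D$. Algorithm 1 establishes what feedback can achieve, and an efficient implementation is a separate problem.
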